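\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-stationary Projection-free Online Learning\\ with Nearly Minimax Regret in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free online learning accesses its domain through linear optimizations. For changing environments, Wang et al.\ (2023) obtained $O(T^{3/4}p^{1/4})$ dynamic regret with $O(\log T)$ linear optimizations per round on average, where $p=1+P_T$ and $P_T$ is the path-length of the comparators. We show that with $m$ linear optimizations per round on average, the minimax dynamic regret in dimension $d$ is
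\[
\sqrt{Tp}+\min\big\{T^{3/4}(p/m)^{1/4},\ d^{3/2}p/m\big\},
\]
up to constants and to logarithmic factors in the last term. With one linear optimization per round, this improves the previous rate polynomially when $d$ is polynomially smaller than $\sqrt{T/p}$. Once $T/p\ge d^3\log^6T$, it equals the optimal $O(\sqrt{Tp})$ rate of projection-based methods. The dimension-free part of the bound is attained by a lightweight Frank--Wolfe method, which settles the question of Wang et al.\ on reducing $O(\log T)$ linear optimizations to $O(1)$. The dimension-dependent part is a statement about oracle complexity, and it holds in polynomial time with $d^3$ in place of $d^{3/2}$ for $m=1$. Our main method does not know $P_T$, and has a corresponding adaptive regret guarantee on every interval.
\end{abstract}

\section{Introduction}

Over many domains, minimizing a linear function is far cheaper than computing a projection. Projection-free online methods \citep{HK12,GK22} therefore touch the domain only through linear optimization (LO). They are studied in the framework of Online Convex Optimization: in round $t$ the learner picks $x_t$ from a convex set $\K\subseteq\R^d$ and then pays $f_t(x_t)$ for a convex loss $f_t$ chosen by an adversary.

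When the environment changes, a fixed action is a poor benchmark, and two stronger metrics are used. The \emph{dynamic regret} \citep{Zin03} is
\[
\text{D-Regret}_T(u_1,\dots,u_T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
\]
for arbitrary $u_t\in\K$. It is bounded in terms of the path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$, and we write $p=1+P_T$. The (strongly) \emph{adaptive regret} \citep{HS07,DGS15} is
\[
\text{SA-Regret}_T(\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big\{\sum_{t\in I}f_t(x_t)-\min_{u\in\K}\sum_{t\in I}f_t(u)\Big\},
\]
where $I$ ranges over intervals.

\citet{Wang23} proved $O(T^{3/4}p^{1/4})$ dynamic regret and $O(\tau^{3/4}+\sqrt{\tau\log T})$ adaptive regret. Their methods solve $O(\log T)$ LOs per round on average, and they asked whether $O(1)$ suffice. With projections, the optimal dynamic regret is the much smaller $\Theta(\sqrt{Tp})$ \citep{ZLZ18}. Recent lower bounds show that the exponent $3/4$ cannot be improved uniformly over all dimensions \citep{Sinha26,Agg26,WGKT26}. However, their hard instances have a dimension that grows with $T$, and \citet{Sinha26} asks which rates are unavoidable when it does not.

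In this paper, we determine how the dynamic regret depends jointly on $T$, $P_T$, $d$ and the number of LOs, up to logarithmic factors. Our main finding is that the price of giving up projections is \emph{additive}. With one LO per round it is at most $\tilde O(d^{3/2})\,p$, however long the horizon is.

\paragraph{Contributions.}
\begin{itemize}
\item We show that Frank--Wolfe experts for all time scales can share $O(1)$ LOs per round at no cost in the regret rate (Theorem~\ref{thm:fw}). Each expert spends LOs in proportion to the variation of the gradients at its own scale, and these variations are almost orthogonal.
\item We design an expert whose regret is that of projected gradient descent plus $\tilde O(d^{3/2})\,p$ (Theorem~\ref{thm:wf}). Combining the two kinds of experts gives our main result (Theorem~\ref{thm:main}). With one LO per round on average, it reads
\begin{align*}
\text{D-Regret}_T&=O\big(\sqrt{Tp}+\min\{T^{3/4}p^{1/4},\,d^{3/2}p\log^3T\}\big),\\
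\text{SA-Regret}_T(\tau)&=O\big(\sqrt{\tau\log T}+\min\{\tau^{3/4},\,d^{3/2}\log^3T\}\big).
\end{align*}
With a larger power of $d$, the $\sqrt{Tp}$ rate is also attained in polynomial time, or with at most one LO in every single round (Theorem~\ref{thm:variants}).
\item By adapting the static construction of \citet{Agg26}, we prove that our dynamic regret bound is optimal up to logarithmic factors in every dimension (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}

We review the results that our bounds should be compared with. Table~\ref{tab} lists the closest ones.

\subsection{Dynamic regret}

With projections, \citet{ZLZ18} obtain the optimal $O(\sqrt{Tp})$ bound by combining $O(\log T)$ step sizes, and \citet{Zhao22} reduce the cost to one projection per round. With LOs, \citet{Wan21} and \citet{Wan23} compete with the per-round minimizers, with bounds in terms of the variation of the losses. For arbitrary comparators, the best bound we know is that of \citet{Wang23}.

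More is known in the static case $P_T=0$. \citet{Agg26} and \citet{WGKT26} show that the dimension-free minimax regret with $m$ LOs per round is $\Theta(\sqrt T+T^{3/4}m^{-1/4})$, and \citet{Sinha26} proves the lower bound for deterministic learners. Faster dimension-dependent rates are known for linear losses \citep{KV05}, smooth losses \citep{HM20} and polytopes \citep{GH16}.

For general losses and domains, a cutting-plane method approximates a projection with $\tilde O(d)$ LOs. Updating a projection-based method once every $\tilde O(d)$ rounds then yields $\tilde O(\sqrt{dTp})$ dynamic regret. We regard this bound as folklore.

\begin{table}[t]
\centering\small
\caption{Bounds for convex Lipschitz losses on general domains, with $p=1+P_T$. LOs are counted per round on average. S-R, D-R and SA-R denote static, dynamic and strongly adaptive regret.}
\label{tab}
\begin{tabular}{lccl}
\toprule
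Method & LOs & Metric & Bound\\
\midrule
\citet{Agg26,WGKT26} & $1$ & S-R & $O(T^{3/4})$\\
\citet{Wang23} & $O(\log T)$ & D-R & $O(T^{3/4}p^{1/4})$\\
Blocked cutting planes (folklore) & $1$ & D-R & $\tilde O(\sqrt{dTp})$\\
\textbf{This work} & $1$ & D-R & $O(\sqrt{Tp}+\min\{T^{3/4}p^{1/4},d^{3/2}p\log^3T\})$\\
\textbf{This work} (lower bound) & $1$ & D-R & $\Omega(\sqrt{Tp}+\min\{T^{3/4}p^{1/4},d^{3/2}p/\log^{3/2}T\})$\\
\midrule
\citet{Wang23} & $O(\log T)$ & SA-R & $O(\sqrt{\tau\log T}+\tau^{3/4})$\\
\textbf{This work} & $1$ & SA-R & $O(\sqrt{\tau\log T}+\min\{\tau^{3/4},d^{3/2}\log^3T\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Adaptive regret}

With projections, $O(\sqrt{\tau\log T})$ is attainable \citep{Jun17}, and dynamic regret can be controlled on all intervals at once \citep{Cut20}. With LOs, \citet{GK22} obtain $O(T^{3/4})$ on every interval, which \citet{Wang23} localize to $\tilde O(\tau^{3/4})$. \citet{Lu23} reach $\tilde O(\sqrt\tau)$ with a membership oracle, which is not available in our model.

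\paragraph{Summary.} With $O(1)$ LOs per round, each of the above bounds for general losses and domains exceeds the projection-based rate by a factor polynomial in $T/p$ or in $d$. We replace this factor by an additive term of nearly optimal size. To our knowledge, this is new even for static regret.

\section{Main results}

After fixing the model, we present two expert algorithms, the meta algorithm that combines them, and a lower bound. All proofs are in the appendices.

\subsection{Assumptions}

\begin{assumption}\label{as:K}
The set $\K\subseteq\R^d$ is convex and compact, and $0\in\K\subseteq R\Ball$, where $\Ball$ is the Euclidean unit ball. The learner's only other access to $\K$ is an LO, which returns a minimizer over $\K$ of a given linear function.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_t$ is convex, and after playing $x_t$ the learner observes a subgradient $g_t$ of $f_t$ at $x_t$ with $\|g_t\|\le G$.
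\end{assumption}

We rescale so that $G=R=1$. In general, the bounds are multiplied by $GR$ and $P_T$ is replaced by $P_T/R$. The horizon $T\ge2$ is known, $\log$ has base two, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. For an integer $m\ge1$, an algorithm has \emph{budget $m$} if, for every $t$, it solves at most $mt$ LOs in the first $t$ rounds. This is an amortized count, as are those of \citet{GK22} and \citet{Wang23}.

For an interval $I=[r,s]$ and comparators $u_t\in\K$, let
\[
p_I=1+\sum_{t=r+1}^s\|u_t-u_{t-1}\|\le2|I|,\qquad \Reg_I=\sum_{t\in I}\ip{g_t}{x_t-u_t}.
\]
By convexity, $\Reg_I$ bounds the dynamic regret on $I$. We bound it for every sequence $g_t\in\Ball$, so all experts can be given the same subgradients.

Both experts work in blocks of $B$ rounds. Block $b=0,1,\dots$ consists of rounds $bB+1,\dots,(b+1)B$, and $\ell_b$ is the sum of the $g_t$ in it. In block $0$ an expert plays the origin and solves no LO.

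\subsection{Projection-free dynamic regret with a shared budget}

An unknown path-length calls for $\Theta(\log T)$ block lengths, and each of them may need a constant fraction of the budget. Our observation is that they cannot all need it on the same gradient sequence.

Algorithm~\ref{alg:fw} uses $\ell_{b-1}$ as a prediction of $\ell_b$. Inexact optimization then hurts only through the prediction error $\ell_b-\ell_{b-1}$, so the number of Frank--Wolfe steps can follow a running average $\nu_b$ of the squared errors. The ingredients are blocked Frank--Wolfe updates \citep{GK22}, optimistic prediction \citep{RS13}, and gradient descent on a ball with a surrogate gradient \citep{CO18,Zhao22}. The allocation of LOs is the new part.

\begin{algorithm}[t]
\caption{Blocked Optimistic Frank--Wolfe (BOFW)}\label{alg:fw}
\textbf{Input}: block length $B$, parameter $M\ge4$\\
\textbf{Initialization}: $\alpha=M^{-1/2}$, $\eta=1/(B\sqrt M)$, $y_1=0$, $\nu_1=\alpha$
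\begin{algorithmic}[1]
\FOR{block $b=1,2,\dots$}
\STATE Set $\kappa_b=\nu_b/(3\eta)$
\STATE Run $\lceil\nu_bM\rceil$ Frank--Wolfe steps from $0$ on $x\mapsto\ip{\ell_{b-1}}{x}+\frac{\kappa_b}{2}\|x-y_b\|^2$ over $\K$
\STATE Throughout the block, play the iterate $\bar x_b$ with the smallest duality gap
\STATE Set $\tilde\ell_b=\ell_b-\ell_{b-1}+\kappa_b(y_b-\bar x_b)$, and let $y_{b+1}$ be the projection of $y_b-\eta\tilde\ell_b$ onto $\Ball$
\STATE Set $\sigma_b=\|\ell_b-\ell_{b-1}\|/(2B)$ and $\nu_{b+1}=(1-\alpha)\nu_b+\alpha(\alpha+\sigma_b^2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fw}
Under Assumptions~\ref{as:K} and~\ref{as:f}, Algorithm~\ref{alg:fw} satisfies, on every interval $I$,
\[
\Reg_I=O\big(B\sqrt M\,p_I+|I|/\sqrt M\big).
\]
Moreover, let $m$ be a power of two. The instances with $M=4,8,16,\dots$ and $B=\max\{1,M/m\}$, run on the same gradients, together solve at most $22mt$ LOs in the first $t$ rounds.
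\end{theorem}

\noindent\textbf{Remark:} The count does not depend on the number of instances. Dividing the budget evenly among them would instead lose a factor $\log^{1/4}T$ in the regret.

\subsection{Improved projection-free dynamic regret}

Holding one action for a whole block can inflate the regret by $\sqrt B$. To avoid this, the action must move in every round while remaining certifiably feasible. We use the following tool.

\begin{definition}\label{def:track}
A \emph{tracking oracle} with tolerance $\epsilon$ receives $y_1,\dots,y_B\in\Ball$ one at a time, and answers each $y_j$ with some $x_j\in\K$ before seeing the next. At the end, it returns a function $\phi(x)=[\ip wx-h]_+$ that vanishes on $\K$, with $\|w\|\le1$ and $h\in[0,1]$, such that
\begin{equation}\label{eq:track}
\max_j\|x_j-y_j\|\le2\epsilon+2\max_{y\in\mathcal E}\phi(y),\qquad
\mathcal E=\{y_1\}\cup\{y_j+\lambda(y_{j+1}-y_j):j<B,\ 0\le\lambda\le2B\}.
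\end{equation}
\end{definition}

\noindent\textbf{Remark:} The oracle either follows the path closely, or separates an extrapolation of the path from $\K$. Appendix~\ref{app:track} implements it with $O(d\log T)$ LOs for the \emph{whole path}, which is the usual cost of one projection. The alternative between decomposing and separating a single point was used by \citet{Gar17} and \citet{HHLL18}.

We now need a learner on $\Ball$ that gains as much from $\phi$ as it loses from the tracking error. Algorithm~\ref{alg:wf} proposes the mean of a cloud of perturbed leaders. If a halfspace cuts off an extrapolation of the path of means, it also cuts off part of the cloud, so penalizing by $\phi$ decreases a potential.

To handle moving comparators, the leaders are computed from a \emph{work function} $W_b:\Ball\to\R$. With $Z\sim N(0,\rho^2\mathrm{Id})$, define
\begin{equation}\label{eq:U}
U_b(z)=\max_{x\in\Ball}\Big\{\ip zx-\frac{\|x\|^2}{2\eta}-W_b(x)\Big\},\qquad \mu_b(s)=\E\,\nabla U_b(Z-s).
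\end{equation}
Perturbed leaders and their Gaussian smoothing are due to \citet{KV05} and \citet{ALST14}. Averaging the maximizers associated with a work function is inspired by the Steiner-point methods for chasing convex bodies \citep{Sellke20,AGGT20}.

\begin{algorithm}[t]
\caption{Perturbed Work Function (PWF)}\label{alg:wf}
\textbf{Input}: block length $B\le T$, step size $\eta>0$\\
\textbf{Initialization}: $\epsilon=1/T$, $a=\sqrt{2\ln(3T)}$, $\rho=16aB$, $\Lambda=1/\eta+\rho(\sqrt d+a)$, $W_1=0$
\begin{algorithmic}[1]
\FOR{block $b=1,2,\dots$}
\STATE Start a tracking oracle with tolerance $\epsilon$
\FOR{each round $t$ of the block}
\STATE Let $s_t$ be the sum of the earlier gradients in this block
\STATE Send $y_t=\mu_b(s_t)$ to the tracking oracle, and play its answer $x_t$
\ENDFOR
\STATE Receive $\phi_b$, and set $W_{b+1}(x)=\min_{x'\in\Ball}\{W_b(x')+\ip{\ell_b}{x'}+4B\phi_b(x')+\Lambda\|x-x'\|\}$
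\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:wf}
Under Assumptions~\ref{as:K} and~\ref{as:f}, Algorithm~\ref{alg:wf} satisfies, on every interval $I$,
\[
\Reg_I=O\big(p_I/\eta+\eta|I|+B\sqrt d\,p_I\log T\big).
\]
Moreover, it solves $O((t/B)\,d\log T)$ LOs in the first $t$ rounds.
\end{theorem}

\noindent\textbf{Remark:} The first two terms are the bound for unblocked projected gradient descent. Blocked gradient descent has $\eta B|I|$ in place of $\eta|I|$.

\subsection{Projection-free dynamic and adaptive regret}

We round $m$ down to a power of two, and form two lists of experts.
\begin{itemize}
\item The first contains BOFW with $M=\bar M,\bar M/2,\dots,4$ and $B=\max\{1,M/m\}$. Here $\bar M$ is the least power of two that is at least $8\min\{T,\sqrt{mT}\}$.
\item The second contains PWF with $\eta=2^j/\sqrt T$ for $j=0,\dots,\lceil\log T\rceil$, and $B=\lceil d\log^2T/m\rceil$. It is empty if this $B$ exceeds $T$.
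\end{itemize}
We interleave the lists into $E_1,E_2,\dots$ and combine them by Algorithm~\ref{alg:meta}, a standard version of Prod with several learning rates and starting times \citep{CMS07,GSE14}. The result has budget $O(m)$. Grouping a constant number of rounds into one, as described in Appendix~\ref{app:main}, brings the budget down to $m$.

\begin{algorithm}[t]
\caption{Meta algorithm}\label{alg:meta}
\textbf{Initialization}: $\pi_j=\frac1{j(j+1)}$; \ $\gamma_k=\frac14\min\{1,2^{k-1}/\sqrt T\}$ for $1\le k\le\lceil\log T\rceil+1$; \ $\omega_1^{i,k}=\pi_1\pi_i\pi_k$
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Get $x_t^i$ from each $E_i$, and play $x_t=\sum_{i,k}\gamma_k\omega_t^{i,k}x_t^i\big/\sum_{i,k}\gamma_k\omega_t^{i,k}$
\STATE Observe $g_t$ and pass it to all experts
\STATE Set $\omega_{t+1}^{i,k}=\omega_t^{i,k}\big(1+\gamma_k\ip{g_t}{x_t-x_t^i}\big)+\pi_{t+1}\pi_i\pi_k$
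\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Phi(n,p)=\min\{n^{3/4}(p/m)^{1/4},\,(d^{3/2}p/m)\log^3T\}$. Under Assumptions~\ref{as:K} and~\ref{as:f}, the deterministic method above has budget $m$ and satisfies, for all comparators and all intervals $I$,
\[
\text{\rm D-Regret}_T=O\big(\sqrt{Tp}+\Phi(T,p)\big),\qquad
\Reg_I=O\big(\sqrt{|I|(p_I+\log T)}+\Phi(|I|,p_I)\big).
\]
In particular, $\text{\rm SA-Regret}_T(\tau)=O(\sqrt{\tau\log T}+\Phi(\tau,1))$. With the BOFW experts alone, the same bounds hold with $\Phi(n,p)=n^{3/4}(p/m)^{1/4}$.
\end{theorem}

\noindent\textbf{Remark:} With the BOFW experts alone and $m=1$, we recover both bounds of \citet{Wang23}. On average a round then takes one LO, one subgradient and $O(d\log T+\log^2T)$ arithmetic operations, which answers their open question. With their budget $m=\Theta(\log T)$, the term $T^{3/4}p^{1/4}$ shrinks by a factor $\log^{1/4}T$ in every dimension.

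PWF evaluates Gaussian integrals and centroids exactly. These computations use no LO, but we do not bound their running time. Its LOs may also be concentrated in a few rounds. Either drawback can be removed at the cost of a larger additive term.

\begin{theorem}\label{thm:variants}
Under Assumptions~\ref{as:K} and~\ref{as:f}, the following hold.
\begin{enumerate}
\item[(a)] A randomized algorithm with budget $1$ and $\mathrm{poly}(d,T,\log(1/\delta))$ arithmetic operations has $\text{\rm D-Regret}_T=O(\sqrt{Tp}+d^3p\log^5T)$ for all comparators, with probability at least $1-\delta$.
\item[(b)] A deterministic algorithm that solves at most one LO in every round has $\text{\rm D-Regret}_T=O(\sqrt{Tp}+d^{5/2}p\log^5T)$ for all comparators.
\end{enumerate}
\end{theorem}

\subsection{Lower bound}

As in \citet{Agg26} and \citet{Sinha26}, an algorithm must play feasible points, almost surely, on every instance that satisfies the assumptions. It may be randomized, use unlimited computation, and observe each past loss in full.

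\begin{theorem}\label{thm:lower}
Let $d,m\ge1$, $0\le P\le2(T-1)$ and $p=1+P$. For every algorithm with budget $m$, there are a domain, an LO oracle and a fixed loss sequence satisfying Assumptions~\ref{as:K} and~\ref{as:f}, and comparators with $P_T\le P$, such that
\[
\E[\text{\rm D-Regret}_T]=\Omega\Big(\sqrt{Tp}+\min\Big\{T^{3/4}(p/m)^{1/4},\ \frac{d^{3/2}p}{m\log^{3/2}(mT)}\Big\}\Big).
\]
\end{theorem}

\noindent\textbf{Remark:} The dynamic regret in Theorem~\ref{thm:main} is thus always optimal up to logarithmic factors. It is optimal up to a constant when $d\ge\sqrt{mT/p}\,\log(mT)$, and also when $d^3\log^6T\le m^2T/p$.

\section{Conclusion and future work}

We have characterized the dynamic regret of projection-free online learning, up to logarithmic factors, in terms of the horizon, the path-length, the dimension and the LO budget. One LO per round suffices for the best dimension-free rate. It also suffices for the projection-based rate once $T/p\ge d^3\log^6T$. The same method has the corresponding guarantees on all intervals.

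Our results are theoretical, and we do not claim that PWF is practical. We do not know whether the term $d^{3/2}$ can be attained with a small running time, or with a strict cap of one LO in every round. The logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:lower} also remains open.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Abernethy et al.(2014)]{ALST14} J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem[Aggarwal(2026)]{Agg26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[Argue et al.(2020)]{AGGT20} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020.
\bibitem[Cesa-Bianchi et al.(2007)]{CMS07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 66, 2007.
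\bibitem[Cutkosky(2020)]{Cut20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
\bibitem[Cutkosky and Orabona(2018)]{CO18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem[Daniely et al.(2015)]{DGS15} A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
\bibitem[Gaillard et al.(2014)]{GSE14} P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. COLT, 2014.
\bibitem[Garber(2017)]{Gar17} D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
\bibitem[Garber and Hazan(2016)]{GH16} D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM J. Optim., 26, 2016.
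\bibitem[Garber and Kretzu(2022)]{GK22} D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
\bibitem[Gr\"unbaum(1960)]{Gru60} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 10, 1960.
\bibitem[Hazan et al.(2018)]{HHLL18} E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
\bibitem[Hazan and Kale(2012)]{HK12} E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
\bibitem[Hazan and Minasyan(2020)]{HM20} E. Hazan and E. Minasyan. Faster projection-free online learning. COLT, 2020.
\bibitem[Hazan and Seshadhri(2007)]{HS07} E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. ECCC, 2007.
\bibitem[Jaggi(2013)]{Jag13} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. ICML, 2013.
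\bibitem[Jun et al.(2017)]{Jun17} K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
\bibitem[Kalai and Vempala(2005)]{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 71, 2005.
\bibitem[Lu et al.(2023)]{Lu23} Z. Lu, N. Brukhim, P. Gradu, and E. Hazan. Projection-free adaptive regret with membership oracles. ALT, 2023.
\bibitem[Nesterov and Nemirovskii(1994)]{NN94} Y. Nesterov and A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.
\bibitem[Rakhlin and Sridharan(2013)]{RS13} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem[Sellke(2020)]{Sellke20} M. Sellke. Chasing convex bodies optimally. SODA, 2020.
\bibitem[Sinha(2026)]{Sinha26} M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
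\bibitem[Vaidya(1996)]{Vai96} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 73, 1996.
\bibitem[Wan et al.(2021)]{Wan21} Y. Wan, B. Xue, and L. Zhang. Projection-free online learning in dynamic environments. AAAI, 2021.
\bibitem[Wan et al.(2023)]{Wan23} Y. Wan, L. Zhang, and M. Song. Improved dynamic regret for online Frank--Wolfe. COLT, 2023.
\bibitem[Wang et al.(2023)]{Wang23} Y. Wang, W. Yang, W. Jiang, S. Lu, B. Wang, H. Tang, Y. Wan, and L. Zhang. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. arXiv:2305.11726, 2023.
\bibitem[Weibel et al.(2026)]{WGKT26} J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem[Zhang et al.(2018)]{ZLZ18} L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
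\bibitem[Zhao et al.(2022)]{Zhao22} P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. NeurIPS, 2022.
\bibitem[Zinkevich(2003)]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}}

\appendix

\section{Tracking oracle}\label{app:track}

\begin{lemma}\label{lem:track}
For $B\le T$ and $\epsilon=1/T$, there is a deterministic tracking oracle that solves $O(d\log T)$ LOs in total.
\end{lemma}

The construction applies center-of-gravity cuts to the polar of an inner approximation of $\K$. Its potential is the universal barrier of \citet{NN94}. We use the theorem of \citet{Gru60}: a closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume.

\paragraph{State.} We keep a finite set $V\subseteq\K$, a radius $r$, a point $z\in\Ball$ in the interior of $C=\conv V+r\Ball$, and a function $\phi$. Initially $V=\{0\}$, $r=\epsilon$, $z=0$ and $\phi=0$. Define
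\[
\chi(q)=\max_{v\in V}\ip q{v-z}+r\|q\|,\qquad Q=\{q:\chi(q)\le1\},\qquad F=\ln\frac{\vol Q}{\vol\Ball},
\]
and let $\bar q$ be the centroid of the convex body $Q$. Integrating over the level sets of $\chi$ gives $\int e^{-\chi(q)}dq=d!\vol Q$ and $\int qe^{-\chi(q)}dq=(d+1)!\,(\vol Q)\,\bar q$. Differentiating the first identity in $z$, we obtain
\begin{equation}\label{eq:gradF}
\nabla_zF=(d+1)\bar q.
\end{equation}
The body $Q$ contains the ball $(2+r)^{-1}\Ball$ and a point of norm $1/\dist(z,\partial C)$. Hence $F\ge-d\ln(2+r)$, and $F\to\infty$ as $z$ approaches $\partial C$.

\paragraph{Moves.} A \emph{move to $z'$ with threshold $\theta>0$} fixes $\Delta=z'-z$ and slides $z$ along the segment until it reaches $z'$. Whenever $\ip{\bar q}\Delta\ge\theta$, it pauses, solves one LO to get $v\in\arg\max_{x\in\K}\ip{\bar q}x$, and acts as follows.
\begin{enumerate}
\item[(i)] If $\ip{\bar q}{v-z}+r\|\bar q\|\ge1$, it adds $v$ to $V$.
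\item[(ii)] Otherwise, it sets $w=\bar q/\|\bar q\|$, $h=\ip wv\in[0,1]$ and $\phi=[\ip w\cdot-h]_+$, and then doubles $r$.
\end{enumerate}
It recomputes $\bar q$ after each such step, and resumes sliding once $\ip{\bar q}\Delta<\theta$.

In case (i), the new $Q$ lies in the old one and in the halfspace $\{q:\ip q{v-z+r\bar q/\|\bar q\|}\le1\}$. The interior of this halfspace does not contain $\bar q$, so $F$ drops by at least $\ln\frac e{e-1}$.

In case (ii), $F$ does not increase and $\phi$ vanishes on $\K$. Moreover, $\ip{\bar q}v+r\|\bar q\|<\ip{\bar q}z+1\le\ip{\bar q}{z+\Delta/\theta}$, so the radius before doubling satisfies
\begin{equation}\label{eq:r}
r<\phi(z+\Delta/\theta).
\end{equation}

Finally, by \eqref{eq:gradF}, the sliding in one move raises $F$ by at most $(d+1)\theta$ in total. In particular, $z$ never reaches $\partial C$.

\paragraph{The oracle.} On receiving $y_1$, move to $(1-2^{-i})y_1$ for $i=1,\dots,\lceil\log T\rceil$ and then to $y_1$, all with threshold $1$. On receiving $y_j$ with $j\ge2$, move to $y_j$ with threshold $1/B$. Once $z=y_j$, answer with the point $x_j$ of $\conv V$ nearest to $y_j$. At the end, return the current $\phi$.

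\paragraph{Number of LOs.} Since $\|z+\Delta/\theta\|\le1+2B$, inequality \eqref{eq:r} shows that $r\le2+4B$ throughout. So case (ii) occurs $O(\log T)$ times, and $F\ge-d\ln(4+4B)$. The potential starts at $d\ln T$, and its increases sum to at most $(d+1)(\lceil\log T\rceil+2)$. So case (i) occurs $O(d\log T)$ times, and every move terminates.

\paragraph{Accuracy.} Each $\|x_j-y_j\|$ is at most the final radius. That radius is either $\epsilon$ or, by \eqref{eq:r}, less than $2\phi(z+\Delta/\theta)$ at the last occurrence of case (ii).

If that occurrence was in a move to $y_j$ with $j\ge2$, then $z+\Delta/\theta=y_{j-1}+\lambda(y_j-y_{j-1})$ with $\lambda\in[B,B+1]$, and this point is in $\mathcal E$. Otherwise $z+\Delta/\theta=\lambda y_1$ with $0\le\lambda\le1+\epsilon$. In that case $\phi(\lambda y_1)\le\phi(y_1)+\epsilon$, because $\phi$ is convex and $1$-Lipschitz with $\phi(0)=0$. This proves \eqref{eq:track} and Lemma~\ref{lem:track}. \qed

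\section{Theoretical analysis}

\subsection{Proof of Theorem~\ref{thm:fw}}

We use two lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:block}
Let $\Psi_b:\K\to[-3\Lambda,3\Lambda]$ be $\Lambda$-Lipschitz functions. Suppose that, for every complete block $b\ge1$ and every $u\in\K$,
\[
\sum_{t\in\text{block }b}\ip{g_t}{x_t-u}\le\Psi_b(u)-\Psi_{b+1}(u)+e_b.
\]
Then $\Reg_I\le(6\Lambda+4B)p_I+\sum_be_b$, where the sum is over the complete blocks $b\ge1$ inside $I$.
\end{lemma}

\begin{lemma}\label{lem:bessel}
Write $\ell_b^{B}$ for the block sums with block length $B$. For every $t$,
\[
\sum_{B=1,2,4,\dots}\ \ \sum_{b\ge1:\,(b+1)B\le t}\frac{\|\ell_b^B-\ell_{b-1}^B\|^2}{B}\le24\sum_{s=1}^t\|g_s\|^2.
\]
\end{lemma}

\paragraph{One block.} Since $\sigma_b\le1$ and $\alpha\le1/2$, we have $\alpha\le\nu_b\le1+\alpha\le3/2$. Thus $\eta\kappa_b\le1/2$ and $\nu_bM\ge2$.

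By Theorem 2 of \citet{Jag13}, $n\ge2$ Frank--Wolfe steps on a convex $\kappa$-smooth function, over a set of diameter at most $2$, produce an iterate with duality gap at most $27\kappa/(n+2)$. Computing the iterates and their gaps takes $n+1$ LOs. So block $b$ uses at most $\nu_bM+2\le2\nu_bM$ LOs, and
\[
\ip{\ell_{b-1}+\kappa_b(\bar x_b-y_b)}{\bar x_b-u}\le\frac9{\eta M}\qquad\text{for all }u\in\K.
\]
With $\delta_b=\ell_b-\ell_{b-1}$, this gives
\[
\ip{\ell_b}{\bar x_b-u}\le\ip{\tilde\ell_b}{y_b-u}+\ip{\delta_b}{\bar x_b-y_b}-\kappa_b\|\bar x_b-y_b\|^2+\frac9{\eta M}.
\]
Let $\Psi_b(u)=\|y_b-u\|^2/(2\eta)$. The update of $y_b$ gives $\ip{\tilde\ell_b}{y_b-u}\le\Psi_b(u)-\Psi_{b+1}(u)+\frac\eta2\|\tilde\ell_b\|^2$. Each of $\frac\eta2\|\tilde\ell_b\|^2$ and $\ip{\delta_b}{\bar x_b-y_b}$ is at most $\frac{\|\delta_b\|^2}{2\kappa_b}+\frac{\kappa_b}2\|\bar x_b-y_b\|^2$, the former because $\eta\kappa_b\le1/2$. Hence Lemma~\ref{lem:block} applies with $\Lambda=2/\eta=2B\sqrt M$ and
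\[
e_b=\frac{\|\delta_b\|^2}{\kappa_b}+\frac9{\eta M}=\frac B{\sqrt M}\Big(\frac{12\sigma_b^2}{\nu_b}+9\Big).
\]

\paragraph{Summing over blocks.} We have $\nu_{b+1}/\nu_b\ge(1-\alpha)(1+\alpha\sigma_b^2/\nu_b)$ and $\alpha\sigma_b^2/\nu_b\le1$. Therefore
\[
\ln\frac{\nu_{b+1}}{\nu_b}\ge-2\alpha+\frac{\alpha\sigma_b^2}{2\nu_b}.
\]
Over any $n$ consecutive blocks, it follows that $\sum_b\sigma_b^2/\nu_b\le4n+\frac2\alpha\ln(1+\frac1\alpha)\le4n+2M$. For the blocks inside $I$ we have $nB\le|I|$, so $\sum_be_b\le57|I|/\sqrt M+24B\sqrt M$. This proves the regret bound.

\paragraph{Number of LOs.} The instances with $M\le m$ use at most $\sum_{M\le m}3M\le6m$ LOs per round. Every other instance has $M=mB$, with a distinct value of $B$.

By round $t$, such an instance has solved the LOs of blocks $1,\dots,k$, where $kB<t$. Unrolling the recursion for $\nu_b-\alpha$ gives $\sum_{b=1}^k\nu_b\le\alpha k+\sum_{b=1}^{k-1}\sigma_b^2$. Its number of LOs is therefore at most
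\[
2m\Big(\alpha t+\sum_{b=1}^{k-1}\frac{\|\ell_b^B-\ell_{b-1}^B\|^2}{4B}\Big).
\]
The values of $\alpha$ sum to at most $\sum_{j\ge2}2^{-j/2}<2$. By Lemma~\ref{lem:bessel}, the total over all instances is at most $6mt+2m(2t+6t)=22mt$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

At most $2B$ rounds of $I$ lie outside the blocks in the sum, and they contribute at most $4B$. In each block of the sum, replace $u_t$ by the first comparator $\bar u_b$ of that block. This changes the regret by at most $B(p_I-1)$. The terms $\Psi_b(\bar u_b)-\Psi_{b+1}(\bar u_b)$ add up to at most $6\Lambda+\Lambda\sum_b\|\bar u_{b+1}-\bar u_b\|\le6\Lambda+\Lambda(p_I-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:bessel}}

This is a Bessel inequality of Haar type. Define the sequences $\psi_{B,b}=B^{-1/2}(\mathbf 1_{\text{block }b}-\mathbf 1_{\text{block }b-1})$. The left side equals $\sum_{B,b}\|\sum_s\psi_{B,b}(s)g_s\|^2$. It therefore suffices to show that the Gram matrix of the $\psi_{B,b}$ has operator norm at most $24$.

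Let $B\le B'$. The sequence $\psi_{B',b'}$ is constant on blocks of length $B$. So $\ip{\psi_{B,b}}{\psi_{B',b'}}$ equals $\sqrt B$ times the jump of $\psi_{B',b'}$ after round $bB$. Its only jumps have sizes $1/\sqrt{B'}$, $2/\sqrt{B'}$ and $1/\sqrt{B'}$, after rounds $(b'-1)B'$, $b'B'$ and $(b'+1)B'$.

Hence $|\ip{\psi_{B,b}}{\psi_{B',b'}}|$ sums to at most $4\sqrt{B/B'}$, whether the sum is over $b$ or over $b'$. Every row of the symmetric Gram matrix thus has absolute sum at most $4\sum_{j\in\mathbb Z}2^{-|j|/2}<24$. \qed

\subsection{Proof of Theorem~\ref{thm:wf}}

The number of LOs follows from Lemma~\ref{lem:track}, since at most $t/B$ blocks $b\ge1$ have started by round $t$.

By induction, $W_b$ is convex and $\Lambda$-Lipschitz. So $U_b$ is the conjugate of a $1/\eta$-strongly convex function. It is convex and $\eta$-smooth, and $\nabla U_b(z)\in\Ball$ is the maximizer in \eqref{eq:U}. Define
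\[
\Psi_b(u)=\E\,U_b(Z)+W_b(u).
\]
Since $\ip zu-\frac1{2\eta}\le U_b(z)+W_b(u)\le\|z\|+2\Lambda$, we have $|\Psi_b|\le3\Lambda$.

Fix a complete block $b\ge1$. Write $\ell=\ell_b$ and $\phi=\phi_b=[\ip w\cdot-h]_+$, and set
\[
s_*=\ell+4Bw,\qquad \Gamma=\E\,\phi\big(\nabla U_b(Z-s_*)\big).
\]
The next lemma bounds the violation at an extrapolated mean by the average violation $\Gamma$.

\begin{lemma}\label{lem:gauss}
Let $\rho\ge16aB$. If $\|s\|,\|s'\|\le B$ and $|\lambda|\,\|s'-s\|\le\rho/(8a)$, then
\[
\phi\big(\mu_b(s)+\lambda(\mu_b(s')-\mu_b(s))\big)\le2(\Gamma+\epsilon).
\]
\end{lemma}

\paragraph{The loss in the block.} Every point of $\mathcal E$ in \eqref{eq:track} has the form in Lemma~\ref{lem:gauss}, with $\|s'-s\|\le1$ and $|\lambda|\le2B=\rho/(8a)$. Hence $\|x_t-y_t\|\le4\Gamma+6\epsilon$ throughout the block.

The function $s\mapsto\E\,U_b(Z-s)$ is $\eta$-smooth with gradient $-\mu_b(s)$. So $\ip{g_t}{y_t}\le\E\,U_b(Z-s_t)-\E\,U_b(Z-s_t-g_t)+\eta/2$. Summing over the block,
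\begin{equation}\label{eq:loss}
\sum_t\ip{g_t}{x_t}\le\E\,U_b(Z)-\E\,U_b(Z-\ell)+\frac{\eta B}2+4B\Gamma+6B\epsilon.
\end{equation}

\paragraph{The gain from the penalty.} Let
\[
U'(z)=\max_{x\in\Ball}\Big\{\ip{z-\ell}x-\frac{\|x\|^2}{2\eta}-W_b(x)-4B\phi(x)\Big\}.
\]
From $\phi\ge0$ we get $U'(z)\le U_b(z-\ell)$. From $\phi\ge\ip w\cdot-h$ and the convexity of $U_b$ we get
\[
U'(z)\le U_b(z-s_*)+4Bh\le U_b(z-\ell)-4B\big(\ip w{\nabla U_b(z-s_*)}-h\big).
\]
Taking the better of the two bounds at each $z$ yields
\begin{equation}\label{eq:gain}
\E\,U'(Z)\le\E\,U_b(Z-\ell)-4B\Gamma.
\end{equation}

\paragraph{The cost of allowing movement.} The map $x\mapsto\ip zx-\|x\|^2/(2\eta)$ is $(\|z\|+1/\eta)$-Lipschitz on $\Ball$, which has diameter $2$. The definition of $W_{b+1}$ therefore gives $U_{b+1}(z)\le U'(z)+2[\|z\|+1/\eta-\Lambda]_+$. Gaussian concentration states that $\Pr(\|Z\|>\rho(\sqrt d+r))\le e^{-r^2/2}$ for $r\ge0$. Thus
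\begin{equation}\label{eq:move}
\E\,U_{b+1}(Z)\le\E\,U'(Z)+\frac{2\rho}ae^{-a^2/2}\le\E\,U'(Z)+11B\epsilon.
\end{equation}

\paragraph{Combining the bounds.} For $u\in\K$ we have $\phi(u)=0$, so $W_{b+1}(u)\le W_b(u)+\ip\ell u$. We add this to \eqref{eq:loss}, \eqref{eq:gain} and \eqref{eq:move}. The terms in $\Gamma$ cancel, leaving
\[
\sum_t\ip{g_t}{x_t-u}\le\Psi_b(u)-\Psi_{b+1}(u)+\frac{\eta B}2+17B\epsilon.
\]
Lemma~\ref{lem:block} gives $\Reg_I\le(6\Lambda+4B)p_I+\eta|I|/2+17$. The theorem follows because $\Lambda=1/\eta+O(B\sqrt d\log T)$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $f:\R^d\to[\epsilon,3]$ be measurable, and let $A(s)=\E f(Z-s)$. We first show that $\ln A$ is $(a/\rho)$-Lipschitz.

Fix $s$ and a unit vector $v$. Put $N=-\ip Zv/\rho$, which is standard normal, and $X=f(Z-s)/A(s)$. Differentiating the Gaussian density gives $\partial_v\ln A(s)=\E[XN]/\rho$. Since $\E X=1$ and $0\le X\le3/\epsilon=e^{a^2/2}$, Jensen's inequality gives
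\[
e^{a\E[XN]}\le\E[Xe^{aN}]\le e^{a^2}.
\]
So $\E[XN]\le a$, which proves the claim.

Now let $Y(z)=\ip w{\nabla U_b(z)}-h\in[-2,1]$ and $A_\pm(s)=\E[\pm Y(Z-s)]_++\epsilon$. Then $\ip w{\mu_b(s)}-h=A_+(s)-A_-(s)$ and $A_+(s_*)=\Gamma+\epsilon$. Because $(a/\rho)\|s'-s\|\le1/8$, the claim gives
\[
|\lambda|\,|A_\pm(s')-A_\pm(s)|\le2|\lambda|\frac a\rho\|s'-s\|\,A_\pm(s)\le\frac14A_\pm(s).
\]
At the extrapolated point, $\ip w\cdot-h$ is therefore at most $\frac54A_+(s)-\frac34A_-(s)\le\frac54A_+(s)$. Finally, $\|s-s_*\|\le6B$, so $\frac54A_+(s)\le\frac54e^{3/8}A_+(s_*)\le2(\Gamma+\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We split the regret into the regret of the meta algorithm against an expert and the regret of that expert.

\paragraph{The meta algorithm.} Let $r_t^i=\ip{g_t}{x_t-x_t^i}\in[-2,2]$. The choice of $x_t$ ensures $\sum_{i,k}\gamma_k\omega_t^{i,k}r_t^i=0$, so the total weight never exceeds $\sum_t\pi_t\le1$. For an interval $I$ that starts in round $s$, it follows that $\pi_s\pi_i\pi_k\prod_{t\in I}(1+\gamma_kr_t^i)\le1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
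\[
\sum_{t\in I}r_t^i\le4\gamma_k|I|+\frac1{\gamma_k}\ln\frac1{\pi_s\pi_i\pi_k}.
\]
The logarithm is $O(\log T)$. If $|I|\ge\log T$, we choose $\gamma_k=\Theta(\sqrt{\log T/|I|})$, and otherwise we use the trivial bound $2|I|$. For $I=[T]$ we may also choose $k=1$. Thus
\begin{equation}\label{eq:meta}
\sum_{t\in I}r_t^i=O\big(\sqrt{|I|\log T}\big),\qquad\sum_{t=1}^Tr_t^i=O\big(\sqrt T\log(i+1)\big).
\end{equation}

\paragraph{The experts.} Let $H=|I|/p_I\in[1/2,T]$. Take the BOFW expert whose $M$ is the least power of two that is at least $8\min\{H,\sqrt{mH}\}$. Since $B\le1+M/m$, Theorem~\ref{thm:fw} bounds its regret on $I$ by
\begin{equation}\label{eq:e1}
O\big(p_I\sqrt H+p_IH^{3/4}m^{-1/4}\big)=O\big(\sqrt{|I|p_I}+|I|^{3/4}(p_I/m)^{1/4}\big).
\end{equation}
If the second list is nonempty, take also the PWF expert with $\eta\in[H^{-1/2},2H^{-1/2}]$. Theorem~\ref{thm:wf} bounds its regret on $I$ by
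\begin{equation}\label{eq:e2}
O\big(\sqrt{|I|p_I}+B\sqrt d\,p_I\log T\big).
\end{equation}
One of these experts has regret $O(\sqrt{|I|p_I}+\Phi(|I|,p_I))$. Indeed, \eqref{eq:e1} covers the first term of the minimum, and for the second term there are three cases.
\begin{itemize}
\item If the second list is empty, that term exceeds $T$ and the bound is trivial.
\item If the list is nonempty and $m\le d\log^2T$, then $B\le2d\log^2T/m$ and \eqref{eq:e2} suffices.
\item If $m>d\log^2T$, then $B=1$. When $H\le m$, the bound \eqref{eq:e1} is $O(\sqrt{|I|p_I})$. When $H>m$, so is \eqref{eq:e2}, because $\sqrt d\log T<\sqrt H$.
\end{itemize}
Together with \eqref{eq:meta}, this proves the bound on $\Reg_I$.

For $I=[T]$, the chosen experts have $M\ge\bar M/(2p)$ and $\eta\le2\sqrt{p/T}$. Their indices are therefore $i=O(\log(2p))$, and the second bound in \eqref{eq:meta} is $O(\sqrt{Tp})$. This proves the dynamic regret bound.

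\paragraph{The budget.} By Theorems~\ref{thm:fw} and~\ref{thm:wf}, all experts together solve at most $cmt$ LOs in the first $t$ rounds, for an absolute integer $c$. Divide the actual rounds into groups of $c$, and play the origin in the first group. Treat each later group as one round of Algorithm~\ref{alg:meta}, whose gradient is the average gradient of the group. We keep the horizon parameter $T$, and in the analysis pad the run with zero gradients.

By actual round $t$, at most $t/c$ of the later groups have started, so the budget is $m$. As in the proof of Lemma~\ref{lem:block}, the actual regret on $I$ is at most $4cp_I$ plus $c$ times the regret on the groups inside $I$ against their first comparators. Neither the length nor the path-length increases, and $p_I\le\sqrt{2|I|p_I}$. All bounds are thus preserved up to a constant. \qed

\subsection{Proof of Theorem~\ref{thm:variants}}

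In both parts we use only PWF experts, with the same step sizes and the same meta algorithm as before. If the block length chosen below exceeds $T$, the claimed bound is trivial. So we assume $B\le T$, and hence $d\le T$.

\paragraph{Part (a).} We first approximate a single point $y$. The method of \citet{Vai96} minimizes an $L$-Lipschitz convex function over $\Ball$ to accuracy $\epsilon$ in polynomial time, using $O(d\log(dL/\epsilon))$ first-order queries, and returns a queried point. Apply it to $w\mapsto\max_{x\in\K}\ip w{x-y}$, whose minimum is $-\dist(y,\K)$. Each query is one LO.

Let $w$ be the output, and let $\phi^y=[\ip w\cdot-\max_{x\in\K}\ip wx]_+$. The same run is valid for the convex hull $\K'$ of the LO answers, so $\dist(y,\K')\le\phi^y(y)+\epsilon$. A convex program over $\K'$ then finds $x^y\in\K$ with $\|x^y-y\|\le\phi^y(y)+2\epsilon$.

Next we replace the tracking oracle. Let $S=\sqrt{d\log(5T^3)}$. Keep a list of vectors $v_i$, initially empty, and the matrix $A=\epsilon^2\mathrm{Id}+\sum_iv_iv_i^\top$. On receiving $y_j$, put $v=y_j-y_1$ and append $v$ to the list if $v^\top A^{-1}v>1$. Each addition at least doubles $\det A$, and $\det A\le\epsilon^{2d}(5T^3)^d$. So the list has at most $S^2$ members.

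After this step, $v^\top A^{-1}v\le1$. With $c_i=v_i^\top A^{-1}v$, we have
\[
v=\sum_ic_iv_i+\epsilon^2A^{-1}v,\qquad\sum_ic_i^2+\epsilon^2\|A^{-1}v\|^2\le1.
\]
Hence $\sum_i|c_i|\le S$, and $y_j$ is within $\epsilon$ of a convex combination of the points $y_1$ and $y_1\pm Sv_i$. Approximate each of these points $y$ once, as above, and answer with the same combination of the points $x^y$. At the end, return the $\phi^y$ for which $\phi^y(y)$ is largest.

The tracking error is at most $3\epsilon+\phi^y(y)$, where $y=y_1\pm S(y_j-y_1)$ for some $j$. A block uses $O(d^2\log^2T)$ LOs. Take $B=\lceil d^2\log^3T\rceil$ and $\rho=16aBS$. Lemma~\ref{lem:gauss} applies to $y$ with $s=0$ and $|\lambda|=S$, so the proof of Theorem~\ref{thm:wf} holds with $\Lambda=1/\eta+O(d^3\log^5T)$.

It remains to compute $\mu_b(s_t)$. Unrolling $W_b$ expresses $U_b(z)$ as an explicit concave maximization over a product of at most $T$ balls, which the ellipsoid method solves in polynomial time. By the strong concavity in \eqref{eq:U}, an approximate solution approximates $\nabla U_b(z)$.

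Average such solutions over $\mathrm{poly}(T,\log(1/\delta))$ fresh Gaussian samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\mu_b(s_t)$ of every expert is estimated within $\epsilon/S$ by a point of $\Ball$. Tracking these estimates shifts each extrapolated point by at most $3\epsilon$, which adds $O(B\epsilon)$ to the regret of a block. The proof of Theorem~\ref{thm:main} now gives (a).

\paragraph{Part (b).} Following the scheduling device of \citet{Agg26}, split each of the $n=O(\log T)$ experts into two copies, one for the odd blocks and one for the even blocks. Each copy sees a subsequence of the rounds, along which the path-length is no larger.

Let the $2n$ copies take turns at the single LO of each round. By Lemma~\ref{lem:track}, the LOs of one tracking oracle wait for at most $N=O(nd\log T)$ rounds in total. Set $B=4N^2$.

During the block in which it does not play, a copy finishes its previous tracking oracle, updates its work function, and obtains the answer to the first point $\mu_b(0)$ of its next block. This takes at most $2N\le B$ rounds.

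During its own block, the copy plays the latest available answer. This answer is out of date in at most $N$ rounds, and then by at most $N$ rounds. Since $\mu_b$ is $\eta$-Lipschitz, the right side of \eqref{eq:loss} grows by at most $\eta N^2\le\eta B$. So the regret bound of Theorem~\ref{thm:wf} holds with $B=O(d^2\log^4T)$. Combining \eqref{eq:e2} with \eqref{eq:meta} gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n=1+\lfloor P/2\rfloor$, so that $p/3\le n\le T$. Comparators in $\Ball$ that change at most $n-1$ times have $P_T\le P$.

The bound $\Omega(\sqrt{Tn})$ is classical \citep{ZLZ18}. On the segment $[-1,1]$, with losses $\pm x$ of independent uniform signs, the learner has expected loss zero. By Khintchine's inequality, the best endpoint gains $\Omega(\sqrt{T/n})$ in expectation on each of $n$ epochs of length $\lfloor T/n\rfloor$.

For the other term we use the cube-times-simplex construction of \citet{Agg26}. We choose its size according to the dimension, and reuse its coordinates in every epoch. Let
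\[
L=\lceil8\ln(2mT^2)\rceil,\qquad B_*=\min\Big\{\sqrt{\frac T{2mn}},\ \frac d{2m(L+16)}\Big\}.
\]
It suffices to prove a lower bound of $\Omega(n\sqrt m\,B_*^{3/2})$. If $B_*<1$, this quantity is at most $n\sqrt m\,B_*\le\sqrt{Tn}$, and we are done. Otherwise, let $B=\lfloor B_*\rfloor$ and $k=2mB$. Then $k(L+16)\le d$ and $nkB\le T$.

\paragraph{The instance.} Write $x=(x^{(0)},x^{(1)},\dots,x^{(k)})\in\R^{16k}\times(\R^L)^k$. Let $\K=\conv V$, where $V$ consists of the origin and all points for which $x^{(0)}$ is a standard basis vector and every other entry is $\pm1/\sqrt{kL}$. The oracle returns the first minimizer in a fixed ordering of $V$.

There are $n$ epochs, each made of $k$ stages of $B$ rounds, and all later losses are zero. In stage $j$ of an epoch, draw a fresh uniform $\xi_j\in\{\pm1\}^L$ and use the loss
\[
f(x)=\|x^{(0)}\|-\ip{\xi_j}{x^{(j)}}/\sqrt L.
\]
The radius and the Lipschitz constant are both $\sqrt2$, so rescaling them to $1$ halves the regret.

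The comparator of an epoch has $u^{(0)}=\mathbf 1/(16k)$ and $u^{(j)}=\xi_j/\sqrt{kL}$. Its loss is $-3/(4\sqrt k)$ in every round of the epoch. A point with total weight $\lambda$ on the nonzero elements of $V$ has loss at least $\lambda/(4\sqrt k)-\lambda/\sqrt k$. So the regret in every round is nonnegative.

\paragraph{Available actions.} For any $V'\subseteq V$ containing the origin, the same ordering defines a valid oracle for $\conv V'$. That oracle reproduces every run whose answers all lie in $V'$. There are finitely many such subsets and loss sequences, so almost surely the algorithm is feasible on all of these instances at once. Hence, almost surely, each $x_t$ lies in the convex hull of the origin and the answers received so far.

\paragraph{The regret.} An answer $v$ received before a stage is independent of the signs of that stage. By Hoeffding's inequality, $\ip{\xi_j}{v^{(j)}}/\sqrt L>1/(2\sqrt k)$ has probability at most $e^{-L/8}$. There are at most $mT^2$ pairs of an answer and a stage, so with probability at least $1/2$ this happens for none of them. Assume this event.

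The $nk$ stages contain at most $mnkB=nk^2/2$ LOs. So at least half of the stages contain at most $k$ LOs. In such a stage, let $\lambda$ be the weight that $x_t$ puts on the nonzero answers received during the stage. All simplex coordinates are nonnegative, so $\|x_t^{(0)}\|\ge\lambda/\sqrt k$, and
\[
f(x_t)\ge\frac\lambda{\sqrt k}-\frac\lambda{\sqrt k}-\frac{1-\lambda}{2\sqrt k}\ge-\frac1{2\sqrt k}.
\]
Each of these rounds therefore has regret at least $1/(4\sqrt k)$. The expected dynamic regret is at least $nB\sqrt k/16=\Omega(n\sqrt m\,B_*^{3/2})$, and some fixed choice of the signs attains this expectation. \qed

\end{document}
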